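\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mi}{\mathcal{M}_\infty}
\newcommand{\g}{\gamma}
\newcommand{\La}{\Lambda}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\begin{frontmatter}

\title{A short existence proof for Gibbs Delaunay-Voronoi tessellations with geometric hardcore interaction.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elementary proof is given of the two existence theorems for stationary Gibbs Delaunay-Voronoi tessellations stated by Dereudre and Lavancier. The energy acts on cells and on pairs of neighbour cells. It may be unbounded and may contain a non-hereditary hardcore part. The known proof uses configurational boundary conditions and the theory of specific entropy. Here no boundary condition is needed, and one application of Jensen's inequality provides the infinite volume limit together with a bound on the probability that it is empty. The Delaunay and Voronoi cases are treated at once, for every intensity, and two of the original assumptions are dropped.
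\end{abstract}

\end{frontmatter}

\section{Introduction}

Cellular tissues, foams and polycrystals are commonly described by random Voronoi or Delaunay tessellations (see \cite{RJ} for a survey). Their cells are often more regular than those generated by a Poisson process. One therefore weights the Poisson process by an energy depending on the cells, which may be infinite on cells that are too small, too large or too flat. Such an interaction is in general not hereditary, since deleting a point can create a forbidden cell. Its range may also be unbounded. For these two reasons, the classical existence results for Gibbs point processes do not apply.

The first infinite volume models of this kind were constructed under geometric restrictions on the interaction, in \cite{BBD} and, with a non-hereditary hardcore, in \cite{D}. Bounded triangle potentials were treated in \cite{DG} by minimizing the free energy. The general result is due to Dereudre, Drouilhet and Georgii \cite{DDG} and concerns hypergraph interactions in $\R^d$. Dereudre and Lavancier \cite{DL} derived from it two existence theorems for planar tessellations, on which their study of simulation and estimation rests. It has since been applied to Laguerre tessellations in \cite{JS}.

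The proof in \cite{DDG} starts from finite volume measures whose boundary condition is a perturbed lattice. They are made stationary by averaging over the translations of independent copies. Their specific entropy is then bounded, which requires a control of the boundary terms. A limit is provided by the theorem of Georgii and Zessin \cite{GZ} on the compactness of the entropy level sets, and one must check that it is not the empty configuration. Shorter versions of this scheme, with free boundary and still based on \cite{GZ}, are given in \cite{Dcourse} and \cite{DV} for hereditary energies. In \cite{P}, a Laguerre model is treated with free boundary, but the non-emptiness of the limit remains an assumption.

In the present article, we prove Theorems 1 and 2 of \cite{DL} from first principles. There are two simplifications. First, in a finite window we count only those cells whose presence can be decided inside the window. No boundary condition has to be constructed and no boundary energy has to be estimated. The outcome is a pointwise bound on the density with respect to a Poisson process. Second, Jensen's inequality turns this bound into a single estimate, (\ref{event}) below, which shows that the limit exists, that it is in general position, and that it is not always empty. It replaces the independent copies, the specific entropy, its semicontinuity and the compactness of its level sets. Beyond elementary probability and limits along an ultrafilter, we use only Kolmogorov's extension theorem, the planarity of the Delaunay graph and Euler's formula.

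Several ingredients are borrowed. The lower bound on the partition function by a perturbed lattice, its comparison with the weight of the empty configuration, the conditioning on non-emptiness and the control of the range through stationarity and chains of empty discs all come from \cite{DDG} and \cite{DG}. Our estimate is the dual form of an entropy bound, in the sense of the Donsker-Varadhan inequality, although it is proved without entropy. The way a measure is extracted from it is the local equicontinuity argument of \cite{G}, Chapter 4. We do not consider the general hypergraph setting of \cite{DDG}.

The model and the theorems are presented in Section \ref{model}. Section \ref{finite} deals with the finite window, and Section \ref{plane} with the passage to the whole plane. Two elementary geometric propositions are proved in the appendix.

\section{The model and the existence theorems.}\label{model}

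\subsection{Configurations and cells.}

A configuration is a locally finite subset $\g$ of $\R^2$. The space of configurations carries the $\sigma$-algebra generated by the counting variables. We denote by $\M$ the set of configurations which meet every half plane and have no four points on a circle. We write $\g_\La=\g\cap\La$, $\La_n=[-n,n]^2$, $|\La|$ for the area of $\La$, and $B(x,r)$ for an open ball. An event or a function is \emph{local} if it depends only on $\g_{\La_k}$ for some $k$. The Poisson process with intensity $z>0$ is denoted by $\pi^z$, and its restriction to $\La$ by $\pi^z_\La$.

By a \emph{disc} we always mean a closed disc, possibly of radius zero. It is \emph{empty} for $\g$ if its interior contains no point of $\g$. The \emph{cells} of an arbitrary configuration $\g$ are defined in one of the two following ways, fixed once and for all.
\begin{itemize}
\item {\it Delaunay case.} A cell is a triple of non-collinear points of $\g$ whose circumscribed disc is empty. Two distinct cells are neighbours if they share two points.
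\item {\it Voronoi case.} A cell is a bounded set of the form
$$C(x,\g)=\{y\in\R^2:\ |y-x|\le |y-x'| \text{ for all } x'\in\g\},\qquad x\in\g,$$
taken together with its center $x$. Two distinct cells are neighbours if they intersect.
\end{itemize}

\subsection{Tessellations with interaction.}

Let $V_1$ be a function of one cell and $V_2$ a symmetric function of two cells. Both are measurable, translation invariant, and take values in $\R\cup\{+\infty\}$. Let $\La$ be a bounded Borel set. A cell of $\g$ is \emph{outside} $\La$ if it is a cell of $\xi\cup\g_{\La^c}$ for every finite $\xi\subset\La$, and \emph{inside} $\La$ otherwise. As in \cite{DL}, the energy of $\g\in\M$ in $\La$ is
$$E_\La(\g)=\sum_{C \text{ inside }\La}V_1(C)+\sum_{\substack{\{C,C'\}\text{ neighbours}\\ C\text{ or }C'\text{ inside }\La}}V_2(C,C').$$
The set $\Mi$ of allowed configurations consists of those $\g\in\M$ with $E_\La(\g)<+\infty$ for all $\La$.

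\begin{definition}\label{gibbs}
A Gibbs Delaunay-Voronoi tessellation with intensity $z$ is a probability measure on $\Mi$ under which, for every bounded Borel set $\La$, the conditional law of $\g_\La$ given $\g_{\La^c}$ is almost surely
$$\frac{1}{Z_\La(\g_{\La^c})}\,e^{-E_\La(\xi\cup\g_{\La^c})}\,\pi^z_\La(d\xi),$$
with a normalizing constant $0<Z_\La(\g_{\La^c})<+\infty$.
\end{definition}

\subsection{Assumptions and results.}

Let $\g_R$ be the equilateral triangular lattice with side $R$. An \emph{$r$-modification} of $\g_R$ is obtained by moving finitely many of its points, each by less than $r$. We keep the labels of \cite{DL} for the assumptions.
\begin{itemize}
\item[{\bf H3}] For some $K>0$, $V_1\ge -K$ and $V_2\ge -K$.
\item[{\bf H4}] For some $K_1,K_1'>0$, $\Card(\g_\La)\ge K_1|\La|-K_1'$ whenever $\g\in\Mi$ and $\La$ is a square.
\item[{\bf H5}] For some $A\ge0$ and $R>2r>0$, we have $V_1\le A$ on the cells, and $V_2\le A$ on the pairs of neighbour cells, of every $r$-modification of $\g_R$.
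\item[{\bf H6}] For some $A>0$ and every $r>0$, the bounds in {\bf H5} hold for some $R>2r$.
\end{itemize}

\begin{theorem}\label{th1}
Under {\bf H3}, {\bf H4} and {\bf H5}, a stationary Gibbs Delaunay-Voronoi tessellation exists for every $z>0$.
\end{theorem}

\begin{theorem}\label{th2}
Under {\bf H3} and {\bf H6}, a stationary Gibbs Delaunay-Voronoi tessellation exists for every $z>0$.
\end{theorem}

The first theorem is designed for interactions which forbid large cells. The second one covers, for instance, a lower bound $\alpha<\pi/3$ on the angles of the triangles.

\begin{remark}
In \cite{DL}, both theorems also assume that $\Mi$ is non-empty ({\bf H1}) and locally open ({\bf H2}). We need neither. Assumption {\bf H4} is written there for all bounded Borel sets. Some restriction on their shape is implicit, as the set $\La\setminus\g$ shows, and we only use that the empty discs of allowed configurations have uniformly bounded radii. Finally, modifications of $\g_R$ are not required to lie in $\M$, since they always contain four points on a circle.
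\end{remark}

\section{Tessellations on a finite window.}\label{finite}

The two theorems are proved together. We fix $z>0$ and choose $r$, $R$, $A$ as follows, with the notation
$$q=z\,|B(0,r)|\,e^{-5A},\qquad w=z\,e^{5K}.$$
\begin{itemize}
\item {\it For Theorem \ref{th1}}, $r$, $R$ and $A$ are given by {\bf H5}. By {\bf H4}, there is $\rho\ge 2R$ such that no allowed configuration has an empty disc of radius $\rho$. An empty disc of radius $\rho$ is called a \emph{hole}.
\item {\it For Theorem \ref{th2}}, they are given by {\bf H6}, with $r$ so large that $q>1$. In this case no disc is called a hole.
\end{itemize}
In both cases, allowed configurations and $r$-modifications of $\g_R$ have no hole.

\subsection{Terms and their supports.}

\begin{definition}
The \emph{terms} of a configuration are its cells, with value $V_1$, its pairs of neighbour cells, with value $V_2$, and its holes, with value $+\infty$. The \emph{support} $F(t)$ of a term $t$ is
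\begin{itemize}
\item the circumscribed disc, for a Delaunay cell;
\item the union over $y\in C$ of the discs with center $y$ and radius $|y-x|$, for a Voronoi cell $C$ with center $x$ (the usual Voronoi flower);
\item the union of the two supports, for a pair, and the disc itself, for a hole.
\end{itemize}
\end{definition}

A \emph{chain} is a sequence of four discs, not necessarily distinct, each of which meets the next one. The following properties are checked in the appendix.

\begin{proposition}\label{terms}
Let $\g$ be a configuration.
\begin{itemize}
\item[a)] A term $t$ of $\g$ is a term of every configuration which agrees with $\g$ on $F(t)$.
\item[b)] If $t$ is a term of $\g$, any two points of $F(t)$ lie in the first and last discs of a chain of empty discs.
\item[c)] If $\g$ has $N<\infty$ points, no four on a circle, then its cells and its pairs of neighbour cells number at most $5N$ in total.
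\end{itemize}
\end{proposition}

\subsection{The free boundary measure.}

For a bounded set $W$, let $H^W(\g)$ be the sum of the values of the terms of $\g$ whose support is contained in $W$. By Proposition \ref{terms} a), it depends only on $\g_W$. On the configurations in $\La_n$ we define
$$\mu_n(d\xi)=\frac1{Z_n}\,e^{-H^{\La_n}(\xi)}\,\pi^z_{\La_n}(d\xi),\qquad Z_n=\int e^{-H^{\La_n}}\,d\pi^z_{\La_n}.$$
Let $m_n$ be the number of balls $B(x,r)$, $x\in\g_R$, contained in $\La_n$. These balls are disjoint, and $m_n/|\La_n|$ tends to the density $\delta>0$ of $\g_R$.

\begin{proposition}\label{bound}
We have $0<Z_n<+\infty$ and
$$\mu_n\le e^{w|\La_n|}\,q^{-m_n}\,\pi^w_{\La_n}.$$
\end{proposition}

\begin{proof}
By {\bf H3} and Proposition \ref{terms} c), $H^{\La_n}(\xi)\ge-5K\Card(\xi)$ for almost every $\xi$. Hence
$$e^{-H^{\La_n}}\,\pi^z_{\La_n}\le (w/z)^{\Card(\cdot)}\,\pi^z_{\La_n}=e^{(w-z)|\La_n|}\,\pi^w_{\La_n}.$$
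Now let $\xi$ consist of exactly one point in each of the $m_n$ balls. It is the restriction to $\La_n$ of an $r$-modification of $\g_R$, because every other lattice point of $\La_n$ can be moved out of $\La_n$ by less than $r$. The terms counted in $H^{\La_n}(\xi)$ are terms of this modification, so none is a hole and each has value at most $A$. Thus $H^{\La_n}(\xi)\le5Am_n$ for almost every such $\xi$, and
$$Z_n\ge e^{-z|\La_n|}\big(z|B(0,r)|\big)^{m_n}e^{-5Am_n}=e^{-z|\La_n|}q^{m_n}.$$
The two estimates give the result.
\end{proof}

\section{Tessellations on the plane.}\label{plane}

\subsection{The stationary limit.}

Let $\mu_n^u$ be the law of the translated configuration $\{x-u:x\in\g\}$ under $\mu_n$, and put
$$\bar\mu_n=\frac1{|\La_n|}\int_{\La_n}\mu_n^u\,du.$$
We denote by $\Lim$ the limit in $n$ along a fixed free ultrafilter. It is a positive linear functional on bounded sequences which extends the ordinary limit.

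\begin{proposition}\label{limit}
There is a stationary probability measure $P$ such that $P(g)=\Lim\bar\mu_n(g)$ for every bounded local function $g$. Every local event which is negligible for $\pi^w$ is negligible for $P$, and
\begin{equation}\label{empty}
P(\g=\emptyset)\le1-\frac{\delta\log q}{w}.
\end{equation}
\end{proposition}

\begin{proof}
Let $D_n=e^{w|\La_n|}q^{-m_n}$, so that $|\La_n|^{-1}\log D_n$ tends to $c=w-\delta\log q$. Let $g\ge0$ be a bounded measurable function of $\g_{\La_k}$, and write $g_u(\g)=g(\{x-u:x\in\g\})$. For $n>k$ and $v\in[-k,k)^2$, put $U_v=(v+2k\Z^2)\cap\La_{n-k}$. The squares $\La_k+u$, $u\in U_v$, lie in $\La_n$ and have disjoint interiors. So there are at most $|\La_n|/|\La_k|$ of them, and the corresponding $g_u$ are independent under $\pi^w_{\La_n}$. Jensen's inequality and Proposition \ref{bound} give
$$\sum_{u\in U_v}\mu_n^u(g)\le\log\mu_n\Big(\prod_{u\in U_v}e^{g_u}\Big)\le\log D_n+\frac{|\La_n|}{|\La_k|}\log\pi^w(e^g).$$
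The integral in $v$ of the left-hand side is $\int_{\La_{n-k}}\mu_n^u(g)\,du$. We integrate, divide by $|\La_n|$, and use $|\La_{n-k}|/|\La_n|\to1$ to obtain
$$\Lim\bar\mu_n(g)\le c\,|\La_k|+\log\pi^w(e^g).$$
Set $P(\Gamma)=\Lim\bar\mu_n(\Gamma)$ for local events $\Gamma$. Taking $g=s\one_\Gamma$, we get for every $s>0$ and every $\Gamma$ depending on $\g_{\La_k}$
\begin{equation}\label{event}
P(\Gamma)\le\frac{c\,|\La_k|+\log\big(1+e^s\pi^w(\Gamma)\big)}{s}.
\end{equation}

The set function $P$ is finitely additive. If events $\Gamma_j$ depending on $\g_{\La_k}$ satisfy $\pi^w(\Gamma_j)\to0$, then $P(\Gamma_j)\to0$: let $j$ and then $s$ tend to infinity in (\ref{event}). On the events of each $\La_k$, therefore, $P$ is $\sigma$-additive and absolutely continuous with respect to $\pi^w$. By Kolmogorov's theorem, it extends to a probability measure on the space of configurations. The formula for $P(g)$ follows by uniform approximation with simple functions. Translating an event by $v$ changes its $\bar\mu_n$-probability by at most $|\La_n\triangle(\La_n+v)|/|\La_n|$, which tends to $0$, so $P$ is stationary.

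Finally, (\ref{event}) with $\Gamma=\{\g_{\La_k}=\emptyset\}$ and $s=w|\La_k|$ reads
$$P(\g_{\La_k}=\emptyset)\le\frac cw+\frac{\log2}{w|\La_k|},$$
and (\ref{empty}) follows as $k\to\infty$.
\end{proof}

In the setting of Theorem \ref{th2} we have $q>1$, so $P(\g=\emptyset)<1$. In the setting of Theorem \ref{th1}, $\mu_n$ forbids holes contained in $\La_n$. The local event $\{\g\cap B(0,\rho)\neq\emptyset\}$ then has probability one under $\mu_n^u$ for $u\in\La_{n-\rho}$, hence also under $P$. In both cases we can define the stationary probability measure
$$P^*=P(\,\cdot\mid\g\neq\emptyset).$$

Let us call $\g$ \emph{spread} if it meets all the quadrants
$$\{x\in\R^2:\ \sigma_1x_1\ge j,\ \sigma_2x_2\ge j\},\qquad\sigma\in\{-1,1\}^2,\ j\in\Z.$$
This property is not affected by changes in a bounded set. By stationarity, the $P$-probability of missing such a quadrant does not depend on $j$. Letting $j\to-\infty$ shows that it equals $P(\g=\emptyset)$. So $P^*$-almost every $\g$ is spread, and in particular meets every half plane. By Proposition \ref{limit}, it has no four points on a circle. Thus \emph{$P^*$ is carried by the spread configurations of $\M$}.

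\subsection{The range of the interaction.}

Let $\La$ be a non-empty bounded Borel set, with closure $\bar\La$. For integers $k$ such that $\La\subset\La_k$, let $G_k$ be the following event: every chain of discs which are empty for $\g_{\La_k\setminus\La}$, and whose first disc meets $\bar\La$, is contained in $\La_k$. This event depends only on $\g_{\La_k\setminus\La}$, increases with $k$, and does not contain the empty configuration. The next statement is also proved in the appendix.

\begin{proposition}\label{range}
Every spread configuration belongs to $G_k$ for $k$ large enough.
\end{proposition}

For $\g\in G_k$, let $H_\La(\g)$ be the sum of the values of the terms of $\g$ whose support meets $\bar\La$. By Proposition \ref{terms} b), these supports lie in $\La_k$. By Proposition \ref{terms} a), the sum thus involves finitely many cells and pairs, and on $G_k$ we have
\begin{equation}\label{split}
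H_\La(\g)=H_\La(\g_{\La_k}),\qquad H^W(\g)=H_\La(\g)+H^{W\setminus\bar\La}(\g)
\end{equation}
for every square $W\supset\La_k$.

Again by Proposition \ref{terms} a), a cell whose support misses $\La$ is outside $\La$. So every term counted in $E_\La$ is counted in $H_\La$. Since $\La$ is arbitrary, Proposition \ref{range} gives the following criterion.
\begin{itemize}
\item[$(*)$] A spread configuration of $\M$ is allowed as soon as all its cells and pairs of neighbour cells have finite values.
\end{itemize}

\subsection{The conditional laws.}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
We show that $P^*$ satisfies Definition \ref{gibbs}. Let $\La$ be as above.

In a first step, we identify the conditional law in terms of $H_\La$. For $\g\in\bigcup_kG_k$, let $Q(\g,\cdot)$ be the law of $\xi\cup\g_{\La^c}$, where $\xi$ has a density proportional to $e^{-H_\La(\xi\cup\g_{\La^c})}$ with respect to $\pi^z_\La$. We put $Q(\g,\cdot)=0$ if the normalizing constant is zero or infinite.

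For $u\in\La_{n-k}$, the square $W=\La_n-u$ contains $\La_k$, and $\mu_n^u$ has the density $e^{-H^W}/Z_n$ with respect to $\pi^z_W=\pi^z_\La\otimes\pi^z_{W\setminus\La}$. Neither $G_k$ nor $H^{W\setminus\bar\La}$ depends on $\g_\La$. Hence (\ref{split}) and Fubini's theorem give, for every local event $\Gamma$,
$$\mu_n^u(\Gamma\cap G_k)=\int_{G_k}Q(\g,\Gamma)\,\mu_n^u(d\g).$$
By (\ref{split}), both sides are integrals of bounded local functions which do not depend on $n$ or $u$. Since $|\La_{n-k}|/|\La_n|\to1$, the identity passes to $P$. We now let $k\to\infty$. Up to a $P$-negligible set, $\bigcup_kG_k=\{\g\ne\emptyset\}$ by Proposition \ref{range}, so
$$P^*(\Gamma)=\int Q(\g,\Gamma)\,P^*(d\g).$$
This extends from local events to all events. In particular $Q(\g,\cdot)$ has mass one for $P^*$-almost every $\g$. It depends only on $\g_{\La^c}$ and leaves $\g_{\La^c}$ unchanged, so it is the conditional law of $P^*$ given $\g_{\La^c}$. It follows that $H_\La<+\infty$ almost surely. Taking $\La=\La_1,\La_2,\ldots$, we see that almost surely all the terms have finite values, and $(*)$ gives $P^*(\Mi)=1$.

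In a second step, we replace $H_\La$ by $E_\La$. Fix a spread $\g\in\M$ whose terms all have finite values. For $\pi^z_\La$-almost every $\xi$, the configuration $\g'=\xi\cup\g_{\La^c}$ is spread and belongs to $\M$. The cells and pairs of $\g'$ which are not counted in $E_\La(\g')$ are the cells outside $\La$ and the neighbour pairs of such cells. They are the same for $\g'$ as for $\g$, so their values are finite. Let $b$ be the sum of the values of those, finitely many, whose support meets $\bar\La$. Then $b$ is finite and does not depend on $\xi$, and we claim that
$$H_\La(\g')=E_\La(\g')+b.$$
The two sides can differ only through the holes of $\g'$. If $E_\La(\g')=+\infty$, both are infinite. Otherwise all the cells and pairs of $\g'$ have finite values, so $\g'$ is allowed by $(*)$ and has no hole. This proves the claim. The constant $b$ cancels in the normalization, and $Q(\g,\cdot)$ is the conditional law required in Definition \ref{gibbs}.
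\end{proof}

\appendix
\section{}

\subsection{Properties of the terms.}

\begin{proof}[Proof of Proposition \ref{terms}]
a) This is immediate for holes and Delaunay cells, and the case of a pair follows from that of a cell. Let $C=C(x,\g)$ be a Voronoi cell and let $\g'$ agree with $\g$ on $F(C)$, so that $x\in\g'$. The discs forming $F(C)$ are empty for $\g$, hence for $\g'$, which means that $C\subset C(x,\g')$. Conversely, $C$ is a convex polygon, and each of its sides lies on the bisector of $x$ and some $x'\in\g$. For $y$ on this side, $|y-x'|=|y-x|$. So $x'$ belongs to $F(C)$, hence to $\g'$, and $C(x,\g')\subset C$.

b) The support of a cell or of a hole is a union of empty discs having a common point, so any two of its points are joined by two intersecting empty discs. The supports of two neighbour cells intersect, so four discs suffice for a pair.

c) Join two points of $\g$ by a segment when they lie on the boundary of an empty disc. As no four points are on a circle, this Delaunay graph is planar and the Delaunay triangles are among its faces (see \cite{M}). By Euler's formula, it has at most $3N$ edges and $2N$ triangles. There are at most $N$ Voronoi cells. Finally, a pair of neighbour cells is determined by an edge: the common side of the two triangles, or the segment between the two centers.
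\end{proof}

\subsection{Chains of empty discs.}

We first note that $G_k$ is measurable. For a fixed number of points in $\La_k\setminus\La$, the condition that a given chain violates $G_k$ is the intersection of a closed and an open condition on these points, the centers and the radii. It defines a $\sigma$-compact set, whose projection on the points is a Borel set.

\begin{proof}[Proof of Proposition \ref{range}]
Let $\g$ be spread. We show that for every integer $j\ge1$ there is an integer $j'>j$ such that any disc which meets $\La_j$ and is empty for $\g_{\La_{j'}\setminus\La_j}$ lies in $\La_{j'}$. The proposition follows by applying this four times, starting from a square $\La_j\supset\bar\La$.

For each $\sigma\in\{-1,1\}^2$, pick $x^\sigma\in\g$ with $\sigma_ix_i^\sigma\ge j+1$ for $i=1,2$. Let $L$ be the largest norm of these four points and take $j'\ge L+L^2$. Consider a disc as above, with center $y$, containing a point $p\in\La_j$. Choose $\sigma$ such that $\sigma_iy_i=|y_i|$ and put $x=x^\sigma$. The radius is at least $|p-y|$ and at most $|x-y|$. Therefore
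$$2|y|\le2\big(|y_1|+|y_2|\big)\le2\,y\cdot(x-p)\le|x|^2-|p|^2\le L^2.$$
Every point of the disc thus has norm at most $|y|+|x-y|\le L+L^2\le j'$.
\end{proof}

\end{document}
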